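# Scalar acceleration parameters and Picard–Mann averaging give polylogarithmic complexity for Lipschitz monotone equations in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many matrix-free methods for monotone equations replace the Jacobian by a scalar multiple of the identity. Without an error bound or a growth condition, their known rates are polynomial. We show that a scalar can achieve much more. We construct one random sequence of step lengths, independent of the problem, for the iteration that moves along the normalized residual. On each solvable convex-constrained equation in $\mathbb R^n$ whose map is Lipschitz, monotone and angle-bounded, the iterates converge almost surely, and the best of the first $k$ residuals is eventually below $\exp(-k^c)$. Here $c>0$ depends only on $n$. This covers normalized gradient descent on every convex function with a Lipschitz gradient and a minimizer. With Mann averaging steps added, every solvable Lipschitz monotone equation of fixed dimension is solved to residual $\varepsilon$, with high probability, in polylogarithmically many evaluations. If the map is strongly monotone modulo an unknown $m$-dimensional subspace, $m$ replaces $n$. The exponents depend exponentially on $m$, so the results are theoretical.

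**Keywords:** monotone equations; convex constraints; acceleration parameter; Picard–Mann process; step size schedule

**Mathematics Subject Classification:** 65K05, 65H10, 47H05, 90C25

## 1. Introduction

Consider the system
$$F(v)=0,\qquad v\in\mathcal D,\tag{1.1}$$
where $\mathcal D\subseteq\mathbb R^n$ is closed and convex and $F:\mathbb R^n\to\mathbb R^n$ is monotone and $L$-Lipschitz. Throughout, $\|\cdot\|$ is the Euclidean norm, $B(x,r)$ is a closed ball, and $P_C$ is the projection onto $C$.

Since the work of Barzilai and Borwein [3], a common way to avoid matrices has been to replace the Jacobian by $\delta_kI$. The scalar $\delta_k$ is called the acceleration parameter. Following Halilu et al. [8], Abdullahi et al. [1] derive it from Broyden's update and combine it with a double-direction step, the Picard–Mann process [12] and hyperplane projection [17]. Their search directions are all multiples of $F(v_k)$, so any acceleration has to come from the scalars.

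A linear rate is stated in [1] under the condition $\varphi\operatorname{dist}(v,S)\le\|F(v)\|^2$ near the solution set $S$. Since $\|F(v)\|\le L\operatorname{dist}(v,S)$, this condition forces all points close enough to a solution to be solutions. Without it, the rate can be polynomial (Remark 4.4). The underlying question therefore remains: *how fast can a scalar parameter make the iteration when no error bound is available?*

The closest earlier results concern gradient maps. The silver step sizes of Altschuler and Parrilo [2] improve the rate in function values on smooth convex problems to about $k^{-1.27}$. Jeong and Hong [10] show that this dimension-free rate is optimal among predetermined step sizes. Wu et al. [18] obtain polynomial gains for the extragradient method on biaffine problems. Polylogarithmic bounds have needed special structure. Kelner et al. [11] interlace long and short steps recursively for sums of non-interacting strongly convex functions. Davis, Drusvyatskiy and Jiang [6] prove a local $O(\log^2(1/\varepsilon))$ bound under fourth-order growth. To our knowledge, no scalar step rule was known to beat every polynomial rate on all smooth convex functions on $\mathbb R^n$.

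Let $G=F+I-P_{\mathcal D}$, which equals $F$ when there is no constraint. We study
$$v_{k+1}=v_k-\delta_k^{-1}G(v_k),\qquad \delta_k=\|G(v_k)\|/h_k,\tag{1.2}$$
with lengths $h_k$ drawn in advance. For solvable problems (1.1), the contributions are as follows.

- ♣ If $F$ is angle-bounded, for instance a convex gradient, then (1.2) finds a residual at most $\varepsilon$, with high probability, in $O(\log^{c_n}(1/\varepsilon))$ evaluations for fixed $n$ (Theorem 4.1). It uses no line search and no earlier iterate.
- ♣ A single random sequence $(h_k)$, the same for all angle-bounded problems in all dimensions, gives almost sure convergence with best residual eventually at most $\exp(-k^{1/(3c_n)})$ (Theorem 4.3).
- ♣ With Mann averaging steps, the complexity bound holds without angle-boundedness. Such a modification is necessary (Remark 4.4).
- ♣ If $F$ is strongly monotone modulo a subspace of dimension $m$, then $c_m$ replaces $c_n$ and the bound does not depend on $n$.

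Here $c_m=4(m+2)12^{m+1}$. Some dependence on dimension is unavoidable, because dimension-free rates are polynomial even for linear equations [14]. Fast rates in fixed dimension are classical for other kinds of method. The ellipsoid method [13] attains a better bound by storing a matrix, and recursive cutting-plane methods [4] save memory by working on blocks of coordinates. The new fact is that polylogarithmic complexity survives when the only freedom is the length of a step along the current residual.

Normalized steps with geometrically decreasing lengths go back to Shor [16] and Goffin [7]. The recursive interlacing of scales is borrowed from [6, 11], and induction on dimension is in the spirit of [4].

Section 2 describes the algorithms. Section 3 contains the main induction, and Section 4 derives the rates. Section 5 treats image recovery, and Section 6 concludes.

## 2. Preliminaries and the proposed method

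Suppose that (1.1) has a solution $v^*$. The map $I-P_{\mathcal D}$ is the nonexpansive gradient of the convex function $\frac12\operatorname{dist}(\cdot,\mathcal D)^2$. Hence $G$ is monotone and $\mathcal L$-Lipschitz, with $\mathcal L=L+1$. Moreover,
$$\langle G(v),v-v^*\rangle\ge\langle v-P_{\mathcal D}v,v-v^*\rangle\ge\|v-P_{\mathcal D}v\|^2 .$$
Since $G=F$ on $\mathcal D$, the zeros of $G$ are exactly the solutions of (1.1), and
$$\|F(P_{\mathcal D}v)\|\le\|G(v)\|+\mathcal L\sqrt{\|G(v)\|\,\|v-v^*\|}.\tag{2.1}$$

Put $U(v)=G(v)/\|G(v)\|$, with $U(v)=0$ if $G(v)=0$. A *step of length $h$* replaces $v$ by $v-hU(v)$. For every $y$,
$$\|v-hU(v)-y\|^2\le\|v-y\|^2-2h\langle U(v),v-y\rangle+h^2.\tag{2.2}$$

A long step is useful when $U(v)$ is well aligned with $v-y$, where $y$ is the point being approached. The method searches for such a position with a cascade of shorter steps. It does not try to recognize the position, but interrupts the cascade at a random time.

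Fix integers $m\ge0$ and $K\ge160$. For $0\le d\le m+1$, define
$$T_0=K^{4(m+2)},\qquad T_d=T_0^{12^d},\qquad b_d=K^{4d}/T_0 .$$
Then
$$T_d\ge K^8,\qquad 1/T_d\le b_d\le K^{-4},\qquad T_{m+1}=K^{c_m}.\tag{2.3}$$

**Algorithm 2.1: the block $\mathcal B_d(\rho)$, acting on the current point $v$.**

The block $\mathcal B_0(\rho)$ makes no move. For $d\ge1$, put $T=T_{d-1}$ and $N=K^6T^{10}$. For each *phase* $i=0,\dots,K-1$, put
$$r=r_i=2^{-i}\rho,\qquad \rho'=r/T^5,\qquad h=b_{d-1}\rho',$$
and perform the following *round* $N$ times.

1. Draw $\tau$, equal to $T$ with probability $1/2$ and to each of $0,\dots,T-1$ with probability $1/(2T)$.
2. Execute $\mathcal B_{d-1}(\rho')$, abandoning it after $\tau$ moves if it has not finished.
3. Set $v\leftarrow v-hU(v)$.

A *move* is any update of $v$, at any level of the recursion. All draws are independent. The step lengths do not depend on $G$ or $v$, so Algorithm 2.1 has the form (1.2).

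The second algorithm follows a stretch of forward (Picard) steps by a Mann average whenever the stretch travels far.

**Algorithm 2.2: the Picard–Mann block.**

At every level of Algorithm 2.1, store the starting point $x$ of the current round and make two changes.

- In Step 2, also abandon the inner block as soon as $\|v-x\|>\rho'$.
- In that event, replace Step 3 by $v\leftarrow(x+v)/2$.

This version stores at most $m+1$ additional vectors.

**Lemma 2.3.** *In either algorithm, $\mathcal B_d(\rho)$ makes fewer than $T_d$ moves. The squared step lengths sum to at most $2h^2$ within one round, and to at most $(b_dr_i)^2$ from the start of phase $i$ onward. In particular, their total is at most $(b_d\rho)^2$.*

*Proof.* Use induction on $d$, the case $d=0$ being trivial. A round makes at most $T$ moves, and $KNT=K^7T^{11}<T^{12}$. Its squared lengths sum to at most $(b_{d-1}\rho')^2+h^2=2h^2$. Thus phase $i$ contributes at most $2K^6b_{d-1}^2r_i^2$. Summing from phase $i$ onward gives at most $\frac83K^6b_{d-1}^2r_i^2\le b_d^2r_i^2$. □

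**Remark 2.4.** Let $x$ be the start of a round of $\mathcal B_d(\rho)$, and let $z$ be visited later in that block. Let the intervening steps have lengths $h_k$ and be taken from points $z_k$. Every intervening Mann step averages two points visited from $x$ onward. Induction, convexity and (2.2) give:

(a) $z=x-\sum_k\theta_kh_kU(z_k)$ for some $\theta_k\in[0,1]$;

(b) if $\langle U(z_k),z_k-y\rangle\ge0$ for all $k$, then $\|z-y\|^2\le\|x-y\|^2+\sum_kh_k^2$.

## 3. Convergence analysis

**Assumption 3.1.**

H1. $F$ is $L$-Lipschitz on $\mathbb R^n$.

H2. Problem (1.1) has a solution $v^*$.

H3. $F$ is monotone on $\mathbb R^n$.

H4. For some $\mu>0$ and some subspace $V$ of dimension $m$,
$$\langle F(x)-F(y),x-y\rangle\ge\mu\operatorname{dist}(x-y,V)^2\quad\text{for all }x,y.$$

H5 (for Algorithm 2.1 only). $F$ is angle-bounded [5]: for some $\sigma\ge1$,
$$\langle F(x)-F(z),z-y\rangle\le\sigma\langle F(x)-F(y),x-y\rangle\quad\text{for all }x,y,z.$$

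**Remark 3.2.**

(a) H4 is no restriction. Every monotone map satisfies it with $V=\mathbb R^n$, $m=n$ and $\mu=\mathcal L$. The algorithms never use $V$.

(b) For $\sigma=1$, H5 reads $\langle F(x),z-x\rangle+\langle F(z),y-z\rangle+\langle F(y),x-y\rangle\le0$. This holds for every convex gradient, by adding three gradient inequalities.

(c) Consequently, $G$ inherits H4 and H5 from $F$ with the same constants.

By the Hartman–Stampacchia theorem [9], for every continuous map $H$ and nonempty compact convex set $\Omega$, there is $y\in\Omega$ with $\langle H(y),z-y\rangle\ge0$ for all $z\in\Omega$. We say that $y$ *solves* $\mathrm{VI}(H,\Omega)$. If $y$ solves $\mathrm{VI}(G,\Omega)$ and $B(z,s)\subseteq\Omega$, testing with $z-sU(y)$ gives
$$\langle G(z),z-y\rangle\ge\langle G(z)-G(y),z-y\rangle+s\|G(y)\|\ge0.\tag{3.1}$$

The first lemma is an estimate of Brøndsted–Rockafellar type.

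**Lemma 3.3.** *Assume H1, H3 and H5. If $y$ solves $\mathrm{VI}(G,\Omega)$ and $B(z,a)\subseteq\Omega$ with $a>0$, then*
$$\min_{w\in B(z,a)}\|G(w)\|\le\frac\sigma a\langle G(z),z-y\rangle .$$

*Proof.* Let $w$ solve $\mathrm{VI}(G-G(y),B(z,a))$. Either $G(w)=G(y)$, or $\|z-w\|=a$ and $G(w)-G(y)$ is a positive multiple of $z-w$. In both cases, H5 gives
$$a\|G(w)-G(y)\|=\langle G(y)-G(w),w-z\rangle\le\sigma\langle G(z)-G(y),z-y\rangle .$$
Add $a\|G(y)\|$ and use (3.1) and $\sigma\ge1$. □

The next lemma shows that, under H5, a trajectory with small steps cannot travel far without making progress toward $y$.

**Lemma 3.4.** *Assume H1, H3 and H5. Let $y$ solve $\mathrm{VI}(G,\Omega)$, let $\varepsilon,\rho'>0$, and put $a=\rho'/(20K)$. Let $z_{k+1}=z_k-h_kU(z_k)$ for $0\le k<j$, where $h_k>0$, $j\le2^K$ and $\sum_kh_k^2\le a^2$. Suppose that*
$$B(z_k,a)\subseteq\Omega,\qquad\varepsilon<\|G(z_k)\|\le2^K\varepsilon\qquad(k<j).$$
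*If $\|z_j-z_0\|>\rho'$, then*
$$\sum_{k<j}h_k\langle U(z_k),z_k-y\rangle\ge\frac{\rho'^2}{160\sigma K}.$$

*Proof.* Write $g_k=\langle U(z_k),z_k-y\rangle$. Let $w_k$ minimize $\|G\|$ on $B(z_k,a)$, and put $\gamma_k=\|G(w_k)\|$. Then $\gamma_0\le2^K\varepsilon$, and Lemma 3.3 gives
$$\gamma_k\le\sigma g_k\|G(z_k)\|/a.\tag{3.2}$$

Split $0,\dots,j-1$ into consecutive segments as follows. If a segment starts at $p$ and $\gamma_p>2^{-K}\varepsilon$, the next one starts at the first $k>p$ with $\gamma_k<\gamma_p/2$, if there is one. Otherwise the segment is the last. There are at most $2K+1$ segments.

For $k$ in the segment starting at $p$, we have $\gamma_p\le2\gamma_k+2^{-K}\varepsilon$. By (3.2),
$$\beta_k:=\frac{h_k\gamma_p}{\|G(z_k)\|}\le\frac{2\sigma}{a}h_kg_k+2^{-K}h_k.\tag{3.3}$$
Monotonicity gives $\langle G(z_k),z_k-w_p\rangle\ge-\gamma_p\|z_k-w_p\|$. Hence, by (2.2),
$$\|z_{k+1}-w_p\|^2\le\|z_k-w_p\|^2+2\beta_k\|z_k-w_p\|+h_k^2 .$$

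Let $M$ be the largest distance to $w_p$ along the segment, including the point reached by its last step. Then $M^2\le2a^2+2M\sum\beta_k$, with the sum taken over the segment. So $M\le\sqrt2a+2\sum\beta_k$, and the displacement along the segment is at most $3a+2\sum\beta_k$.

Add over the segments, using (3.3) and $2^{-K}\sum_{k<j}h_k\le a$. This gives
$$\rho'<(6K+5)a+\frac{4\sigma}{a}\sum_{k<j}h_kg_k\le\frac{\rho'}2+\frac{4\sigma}{a}\sum_{k<j}h_kg_k ,$$
and the claim follows. □

We now come to the main induction. Roughly, a block that stays in its ball, and whose directions are almost orthogonal to a subspace $E$, drives the component of $G$ orthogonal to $E$ to zero. The residual must then become small or turn toward $E$.

**Theorem 3.5.** *Assume H1–H4, and let*
$$K\ge\max\{160,\mathcal L/\mu\},\qquad K^{c_m}\le2^K.\tag{3.4}$$
*Use Algorithm 2.2, or use Algorithm 2.1 and assume H5 with $\sigma\le K$. Let $1\le d\le m+1$, let $E\subseteq V$ be a subspace of dimension $m+1-d$, and let $0<\mathcal L\rho\le2^K\varepsilon$. Run $\mathcal B_d(\rho)$ from any point $x_0$. Call $z$ terminal if*
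$$\|z-x_0\|>\rho,\quad\text{or}\quad\|P_EU(z)\|>1/T_d,\quad\text{or}\quad\|G(z)\|\notin(\varepsilon,2^K\varepsilon].\tag{3.5}$$
*Then, with probability at least $1-1/K$, some visited point (possibly $x_0$) is terminal.*

*Proof.* We use induction on $d$. The argument includes the base case, since it invokes the induction hypothesis only when $d\ge2$.

Let $Q=I-P_E$, let $x_i$ be the starting point of phase $i$, and put $s_i=r_i/16$. Define the cylinder
$$\Omega_i=\{z:\ \|Q(z-x_i)\|\le2r_i,\ \|P_E(z-x_i)\|\le2s_i\},$$
and choose a solution $y_i$ of $\mathrm{VI}(G,\Omega_i)$. Say that phase $i$ *succeeds* if one of its rounds starts at a point $\hat x$ with $\|Q(\hat x-y_i)\|\le s_i$.

**Step 1: confinement.** Suppose that phases $0,\dots,i-1$ succeed. We claim that every point $z$ visited from the start of phase $i$ onward, and before the first terminal point, satisfies
$$\|z-x_i\|\le r_i,\qquad\|P_E(z-x_i)\|\le s_i.\tag{3.6}$$
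In particular $B(z,s_i)\subseteq\Omega_i$, so (3.1) applies to $z$ and $y_i$.

The second inequality follows from Remark 2.4(a). There are fewer than $T_d$ steps, each has length at most $b_dr_i\le s_i$, and each direction satisfies $\|P_EU\|\le1/T_d$.

For $i=0$, the first inequality holds because $z$ is not terminal. Suppose that (3.6) holds for $i$ and that phase $i$ succeeds at $\hat x$, before any terminal point. Then $\|\hat x-y_i\|^2\le s_i^2+(3s_i)^2$. By (3.1), Remark 2.4(b) and Lemma 2.3, all points from $\hat x$ onward that precede the first terminal point satisfy
$$\|z-y_i\|^2\le10s_i^2+(b_dr_i)^2\le(4s_i)^2.\tag{3.7}$$
Any two of them are within $8s_i=r_{i+1}$ of each other. This proves (3.6) for $i+1$.

**Step 2: if every phase succeeds, a terminal point is visited.** Suppose that none is visited, and let the last phase $i=K-1$ succeed at $\hat x$. By (3.6),
$$\|Q(y_i-x_i)\|\le r_i+s_i<2r_i .$$
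The first constraint of $\Omega_i$ is therefore inactive at $y_i$, so $QG(y_i)=0$. By (3.7),
$$\|QG(\hat x)\|\le4\mathcal Ls_i=2^{-K-1}\mathcal L\rho\le\varepsilon/2 .$$
Since $\hat x$ is not terminal, $\|P_EG(\hat x)\|\le\frac12\|G(\hat x)\|$. Hence $\|G(\hat x)\|\le\varepsilon$, a contradiction.

**Step 3: three favorable cases for a round.** Fix a phase all of whose predecessors succeeded, and drop the index $i$. Call a round *live* if, at its starting point $x$, no terminal point has been visited and the phase has not yet succeeded. For a live round, (3.6) gives
$$\|Q(x-y)\|>s,\qquad\|P_E(x-y)\|\le3s,\qquad\|x-y\|\le4r.\tag{3.8}$$

Put $\Phi=\|x-y\|^2+r^2$. Set $\Phi_+=0$ if the round visits a terminal point. Otherwise set $\Phi_+=\|x_+-y\|^2+r^2$, where $x_+$ is its endpoint. Define
$$\Delta=\Phi+2h^2-\Phi_+ .$$
Step 1, Remark 2.4(b) and Lemma 2.3 show that $\Delta\ge0$. If the round visits a terminal point, then $\Delta\ge r^2$.

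Condition on the past. Let $\Pi$ be the path, including $x$, that the inner block would follow if $\tau=T$. For Algorithm 2.2, it ends at its first point outside $B(x,\rho')$, if there is one. The path is independent of $\tau$ and has fewer than $T$ moves. Step 1 applies to it, because $\tau=T$ is a possible outcome. We show that
$$\mathbb E[\Delta\mid\Pi]\ge\rho'^2/K^3\tag{3.9}$$
in each of the following cases. In Cases B and C we may suppose that $x_+$ is not terminal, since the lower bounds obtained for $\Delta$ are smaller than $r^2$.

*Case A: $\Pi$ contains a terminal point.* With probability $1/2$ we have $\tau=T$, and then $\Delta\ge r^2$.

*Case B: $\Pi$ contains no terminal point, but leaves $B(x,\rho')$.* Again take $\tau=T$.

For Algorithm 2.1, Lemma 3.4 applies up to the exit, because $T\le2^K$ and $b_{d-1}\rho'\le\rho'/(20K)\le s$. All remaining steps of the round have $\langle U(z),z-y\rangle\ge0$. Summing (2.2) gives
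$$\Delta\ge\frac{2\rho'^2}{160\sigma K}\ge\frac{2\rho'^2}{K^3}.$$

For Algorithm 2.2, let $z$ be the exit point. Then $\|z-y\|^2\le\|x-y\|^2+h^2$, and
$$\|x_+-y\|^2=\tfrac12\|x-y\|^2+\tfrac12\|z-y\|^2-\tfrac14\|z-x\|^2 .$$
Thus $\Delta\ge\rho'^2/4$.

*Case C: neither A nor B holds, and some point $z$ of $\Pi$ satisfies*
$$\langle U(z),z-y\rangle\ge r/T^3.\tag{3.10}$$
With probability at least $1/(2T)$, the final step of the round is taken from $z$. Then (2.2) gives $\Delta\ge2hr/T^3$. By (2.3),
$$\mathbb E[\Delta\mid\Pi]\ge hr/T^4=b_{d-1}T\rho'^2\ge\rho'^2 .$$

**Step 4: one of the three cases has probability at least $1/2$.** Write $Q(x-y)=u_1+u_2$, where $u_1\in V\cap E^\perp$ and $u_2\in V^\perp$. Then $\|u_2\|=\operatorname{dist}(x-y,V)$.

Suppose first that $\|u_2\|\ge s/(8T)$. By (3.1), H4 and (3.8),
$$\langle U(x),x-y\rangle\ge\frac{\mu\|u_2\|^2+s\|G(y)\|}{4\mathcal Lr+\|G(y)\|}\ge\min\Big\{\frac{r}{2^{16}KT^2},\,s\Big\}\ge\frac r{T^3}.$$
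So $x$ itself satisfies (3.10), and one of the three cases always holds.

Suppose now that $\|u_2\|<s/(8T)$. By (3.8), $\|u_1\|\ge s/2$. In particular $E\ne V$, so $d\ge2$. Put
$$e=u_1/\|u_1\|,\qquad E'=E\oplus\mathbb Re\subseteq V,$$
and apply the induction hypothesis to $\mathcal B_{d-1}(\rho')$, started at $x$, with the subspace $E'$.

With probability at least $1-1/K\ge1/2$, its uninterrupted run meets one of its own conditions (3.5). Consider this event, and suppose that neither A nor B holds. Then $\Pi$ is the uninterrupted run, and the first and third conditions are excluded. Hence $\Pi$ contains a point $z$ with
$$\|z-x\|\le\rho',\qquad\|P_{E'}U(z)\|>1/T,\qquad\|P_EU(z)\|\le1/T^{12}.$$
It follows that $|\langle U(z),e\rangle|\ge1/(2T)$. Now use
$$z-y=u_1+u_2+P_E(x-y)+(z-x)$$
and $\rho'=16s/T^5$ to obtain
$$|\langle U(z),z-y\rangle|\ge\frac s{4T}-\frac s{8T}-\frac{3s}{T^{12}}-\frac{16s}{T^5}\ge\frac{s}{16T}\ge\frac r{T^3}.$$
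The inner product is nonnegative by Step 1. Therefore (3.10) holds, which is Case C.

**Step 5: conclusion.** By (3.9), Step 4 and $\Delta\ge0$, the conditional expectation of $\Delta$ in each live round is at least $\rho'^2/(2K^3)$.

The live rounds form an initial segment of the phase, so their values of $\Delta$ telescope. By (3.8) and Lemma 2.3, the sum is at most $17r^2+2Nh^2\le18r^2$. If $Z$ is the number of live rounds, then, conditionally on the earlier phases,
$$\mathbb P(Z=N)\le\frac{\mathbb EZ}{N}\le\frac{36K^3r^2}{N\rho'^2}=\frac{36}{K^3}\le\frac1{K^2}.$$

If the block visits no terminal point, Step 2 shows that there is a first phase that does not succeed. All $N$ of its rounds are live. A union bound over the $K$ phases completes the proof. □

## 4. Convergence rate

**Theorem 4.1.** *Assume H1–H4, let $\varepsilon,R>0$, and let $\|v_0-v^*\|\le R$. Let the integer $K$ satisfy (3.4) and $K\ge\log_2(3\mathcal LR/\varepsilon)$. Run $\mathcal B_{m+1}(3R)$ from $v_0$, using*

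*(i) Algorithm 2.2; or*

*(ii) Algorithm 2.1, if H5 holds with $\sigma\le K$.*

*The run visits at most $K^{c_m}$ points, all in $B(v^*,2R)$. With probability at least $1-1/K$, the visited point $v$ with the smallest residual satisfies*
$$\|G(v)\|\le\varepsilon,\qquad\|F(P_{\mathcal D}v)\|\le\varepsilon+\mathcal L\sqrt{2R\varepsilon}.$$

*Proof.* Lemma 2.3 bounds the number of points. Since $\langle U(z),z-v^*\rangle\ge0$ everywhere, Remark 2.4(b) gives
$$\|z-v^*\|^2\le R^2+(3R/K^4)^2\le4R^2$$
at every visited point. Hence $\|z-v_0\|\le3R$ and $\|G(z)\|\le2\mathcal LR\le2^K\varepsilon$.

Apply Theorem 3.5 with $d=m+1$ and $E=\{0\}$. A visited point can be terminal only if $\|G(z)\|\le\varepsilon$. The last inequality follows from (2.1). □

**Corollary 4.2.** *For each $n$ there is a constant $K_n$ with the following property. Let $f:\mathbb R^n\to\mathbb R$ be convex, with an $L$-Lipschitz gradient and a minimizer within distance $R$ of $v_0$. For every integer $K\ge K_n$, normalized gradient descent with the step lengths of $\mathcal B_{n+1}(3R)$ satisfies*
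$$\min_k\|\nabla f(v_k)\|\le3LR\,2^{-K}$$
*within $K^{c_n}$ evaluations, with probability at least $1-1/K$.*

*Proof.* Here $G=\nabla f$, so $L$ can serve as $\mathcal L$. Apply Theorem 4.1(ii) with $m=n$, $\mu=L$ and $\sigma=1$. □

If $f$ is also strongly convex with condition number $\kappa$, the best iterate is within $3\kappa R2^{-K}$ of the minimizer. In fixed dimension, the cost is therefore polylogarithmic in $\kappa$ as well.

We next remove all knowledge of the problem from the schedule. List the integer pairs $(m,\ell)$ with
$$m\ge0,\qquad\ell\ge8,\qquad c_m\ell\le2^\ell$$
in nondecreasing order of $c_m\ell$. For each pair, independently generate the step lengths of $\mathcal B_{m+1}(K)$ in Algorithm 2.1, with parameters $m$ and $K=2^\ell$. Let $(h_k)$ be their concatenation.

**Theorem 4.3.** *This sequence satisfies $\sum_kh_k^2\le1$. Fix any dimension, any problem satisfying H1–H5, and any starting point. Almost surely, the iterates $v_{k+1}=v_k-h_kU(v_k)$ converge to a solution of (1.1), and for all sufficiently large $k$,*
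$$\min_{i\le k}\big(\|G(v_i)\|+\|F(P_{\mathcal D}v_i)\|\big)\le\exp\big(-k^{1/(3c_m)}\big).$$

*Proof.* At most $\ell$ pairs have second entry $\ell$. By Lemma 2.3, each contributes at most $K^{-6}$ to the sum of squares. Thus
$$\sum_kh_k^2\le\sum_{\ell\ge8}\ell\,2^{-6\ell}<1 .$$
For every solution $v^*$, (2.2) gives
$$\|v_{k+1}-v^*\|^2\le\|v_k-v^*\|^2+h_k^2,\tag{4.1}$$
so the iterates are bounded by a deterministic constant.

Take the value of $m$ in H4. For all large $\ell$, Theorem 4.1 applies to the block $(m,\ell)$, conditionally on the past, with $R=K/3$ and $\varepsilon=\mathcal LK2^{-K}$. Its failure probability is at most $2^{-\ell}$. By the Borel–Cantelli lemma, almost surely only finitely many of these blocks fail.

Put $t=c_m\ell$. At most $t^2$ pairs are listed up to $(m,\ell)$, and each block has at most $2^t$ steps. The block $(m,\ell)$ therefore ends by step $t^22^t\le K^{2c_m}$. Given a large $k$, choose the largest $\ell$ with $K^{2c_m}\le k$. Then $K>\frac12k^{1/(2c_m)}$, and the residual bound $\mathcal LK2^{-K}$, together with (2.1), gives the stated estimate.

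If some residual vanishes, the sequence is constant from then on. Otherwise, a subsequence of residuals tends to zero, so some cluster point is a solution. Applying (4.1) to this solution proves convergence of the whole sequence. □

**Remark 4.4.**

(a) *H5 cannot be dropped for (1.2).* For $F(v)=(-v^{(2)},v^{(1)})$ on $\mathcal D=\mathbb R^2$, we have $\|v-tF(v)\|^2=(1+t^2)\|v\|^2$ for every real $t$. No scalar rule reduces the residual. Theorem 4.1(i) does apply.

(b) *The bounded parameters of [1] give only a polynomial rate.* Those algorithms satisfy $\|v_{k+1}-v_k\|\le C\|F(v_k)\|$ for a constant $C$, and never increase the distance to a solution. Take $F(v)=v^3/(1+v^2)$ on $\mathbb R$, with $0<Cv_0^2\le1/2$. Then $|v_{k+1}|\ge|v_k|(1-Cv_k^2)$, so $v_{k+1}^{-2}\le v_k^{-2}+6C$. The residual is at least a constant times $k^{-3/2}$, although H1–H5 hold.

## 5. Application to image recovery

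The restoration model considered in [1] is
$$\min_v\ \tfrac12\|Av-b\|^2+\lambda\|v\|_1 .\tag{5.1}$$
We use the forward–backward envelope of Patrinos and Bemporad [15]. Choose $t>0$ with $t\|A\|^2<1$. Put $W=I-tA^{\mathsf T}A$ and $q=tA^{\mathsf T}b$, and let $\mathcal S$ be soft thresholding at level $t\lambda$. Define
$$F(v)=W\big(v-\mathcal S(Wv+q)\big)=(W-W^2)v-Wq+W(I-\mathcal S)(Wv+q).$$

Since $W$ is invertible, the zeros of $F$ are the minimizers of (5.1). The matrix $W-W^2$ is positive semidefinite, and $I-\mathcal S$ is the nonexpansive gradient of a convex Moreau envelope. Hence $F$ is a $2$-Lipschitz convex gradient.

Theorem 4.3 therefore applies. Corollary 4.2 gives $\|F(v)\|\le\varepsilon R$ with high probability in $O(\log^{c_n}(1/\varepsilon))$ evaluations for fixed $n$. The bound is uniform over $A$, $b$ and $\lambda$, and involves neither the small singular values of the blur nor a Hoffman constant. This is a complexity statement, and no numerical performance is claimed.

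## 6. Conclusions

For solvable Lipschitz, angle-bounded monotone equations in fixed dimension, a scalar acceleration parameter suffices for polylogarithmic complexity, with no error bound, growth condition or second derivative. Mann averaging extends the bound to all solvable Lipschitz monotone equations.

The rates concern the best iterate, rely on randomization and exact arithmetic, and fall short of R-linear convergence. The exponent $c_m$ is far too large for practical use. It remains open whether it can be made linear in $m$, whether a deterministic schedule suffices, and whether the general monotone case can be handled by residual steps with a number of stored vectors independent of $m$.
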